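\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\hmu}{\widehat{\mu}}

\begin{document}

\title[Forward-reverse EM with an infinite E-step]{Forward-reverse EM algorithm with an infinite E-step: convergence and admissible sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the forward-reverse EM algorithm for the discretized Cox-Ingersoll-Ross chain with volatility $\sigma|x|^\gamma$, $1/2\le\gamma<1$. The expected complete data log-likelihood is infinite in this model, so that the exact EM algorithm breaks down. We show that the simulated algorithm can converge nevertheless, and we determine all sequences of sample sizes $M_m$ for which it does. Under non-degeneracy assumptions, it converges almost surely to the stationary points of the likelihood if and only if $\sum M_m^{-1/(2\gamma)}<\infty$ and $\sum M_m^{1-2\gamma}=\infty$, the last series being $\sum 1/\log M_m$ when $\gamma=1/2$. Thus too many samples destroy convergence, and admissible sample sizes exist exactly when $2\gamma$ is smaller than the golden ratio. The upper restriction persists under exact bridge sampling. A trimmed E-step removes it for all $\gamma<1$.
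\end{abstract}

\maketitle

\section{Introduction}

The EM algorithm of \cite{DLR} climbs the likelihood of incomplete data by repeatedly maximizing the conditional expectation of the complete data log-likelihood. If this expectation cannot be computed one may simulate it, as in the Monte Carlo EM algorithm of \cite{WT} and the stochastic approximation EM algorithm of \cite{DLM}. For Markov chains observed on a coarse time grid, Bayer, Mai and Schoenmakers \cite{BMS} simulate it by joining forward and reverse trajectories, building on \cite{MSS1,MSS2,BS}. This is the forward-reverse EM (FREM) algorithm.

Convergence theorems for simulated E-steps are given in \cite{CL}, \cite{FM} and \cite[Section~5]{BMS}. We refer to \cite{Neath} for a survey, and to \cite{DFMW,GKDG} for recent results that allow biased simulation. All these works compare the simulated E-step with the exact one. They therefore need the exact E-step to be finite, and an increase of the Monte Carlo sample size does no harm in them.

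The last example of \cite{BMS} lies outside this theory. It is the chain
\begin{equation}\label{eq:chain}
X_{n+1}=a+bX_n+\sigma|X_n|^\gamma\xi_{n+1},
\end{equation}
with independent standard normal $\xi_n$, known $\gamma$ and unknown $\theta=(a,b,\sigma)$. This is the Euler scheme of a diffusion reverting to a level $\bar x$ at speed $\lambda$, with $a=\lambda\bar x\Delta t$ and $b=1-\lambda\Delta t$. The Cox-Ingersoll-Ross model has $\gamma=1/2$. One of the sufficient statistics is $\sum_n|X_n|^{-2\gamma}$. It is observed in \cite[Section~7.3]{BMS} that its conditional expectation can be infinite when $\gamma\ge1/2$, and for this reason only $\gamma<1/2$ is pursued there.

However, the simulated E-step is a finite sum for every $\gamma$, so the FREM algorithm can still be run. We ask what it does when the expectation that it is meant to approximate does not exist.

With $M$ forward and $M$ reverse trajectories, the simulated value of the offending statistic turns out to be of the order
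\begin{equation}\label{eq:Lambda}
\Lambda(M):=\begin{cases}\log M,&\gamma=1/2,\\ M^{2\gamma-1},&1/2<\gamma<1.\end{cases}
\end{equation}
The M-step divides by this value. It therefore performs an EM step in $(b,\sigma)$, but in $a$ it performs a stochastic gradient step with step size of order $1/\Lambda(M)$. Let $M_m$ be the sample size in iteration $m$. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:iff}) is that almost sure convergence to the stationary points of the likelihood is equivalent to
\begin{equation}\label{eq:window}
\sum_m M_m^{-1/(2\gamma)}<\infty\qquad\text{and}\qquad\sum_m\frac1{\Lambda(M_m)}=\infty.
\end{equation}
No monotonicity or regularity of $(M_m)$ is assumed. The second condition prevents the step sizes from being summable. The first one comes from the double sum in the forward-reverse estimator: a forward trajectory that ends very close to zero may be joined to two different reverse trajectories, and then the estimate of $\sigma$ explodes. For $\gamma>1/2$ and $M_m\sim m^\beta$ the conditions read $2\gamma<\beta\le1/(2\gamma-1)$. They are compatible only if $\gamma<(1+\sqrt5)/4$.

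Some of the ideas behind this result are known. The EM step is read as a gradient step, scaled by the inverse complete data information, in \cite{Lange}. That infinite missing information can immobilize a data augmentation scheme was shown for diffusions in \cite{RS}. Heavy tails caused by the zeros of a function, and clipping as a remedy, are analyzed for variational Monte Carlo in \cite{GN}, where the estimated quantities have finite means. We use the resets of \cite{CGG} and a martingale argument in the manner of \cite{RoSi}. We know of no earlier convergence theorem for a simulated EM algorithm with infinite E-step, and of no earlier instance in which convergence limits the growth of the sample size.

Section~\ref{sec:recap} recalls the forward-reverse estimator and adapts it to \eqref{eq:chain}. The exact and the simulated EM algorithm are described in Section~\ref{sec:frem}. In Section~\ref{sec:sim} we study the estimator on singular functionals, and in Section~\ref{sec:conv} we prove the main result. Section~\ref{sec:var} applies the same proof to exact bridge sampling and to a trimmed E-step, and it ends with the limitations of our results.

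\section{Forward and reverse representations for the Cox-Ingersoll-Ross chain}\label{sec:recap}

Throughout, $1/2\le\gamma<1$ and $\alpha:=1/(2\gamma)\in(1/2,1]$. For a transition from $z\ne0$ to $z'$ we write
\[
e:=z'-a-bz,\qquad w:=|z|^{-2\gamma},\qquad \xi(z,z'):=\frac{e}{\sigma|z|^\gamma},\qquad p(z,z'):=\frac{\phi(\xi(z,z'))}{\sigma|z|^\gamma},
\]
where $\phi$ is the standard normal density. The $n$-step transition density is $p_n$. We observe non-zero values $x_{i_0},\dots,x_{i_r}$ at times $0=i_0<\dots<i_r=N$, and these data are fixed. The log-likelihood is
\[
\ell(\theta):=\sum_{j=1}^r\log p_{i_j-i_{j-1}}(x_{i_{j-1}},x_{i_j}).
\]
We work on the open sets
\[
\Theta_0:=\{\theta:\ \sigma>0,\ a\notin\{0,x_{i_1},\dots,x_{i_r}\}\},\qquad\Theta:=\{\theta\in\Theta_0:\ b\neq0\}.
\]
In all estimates $\theta$ ranges over a compact set $\cK\subset\Theta$. The positive constants $c$ and $C$ may change from line to line. They may depend on $\cK$, $\gamma$, the data and other fixed choices, but not on $\theta$ or on the sample size.

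The time interval between two consecutive observations is called a \emph{gap}. When we consider one gap, we label its times $0,\dots,n$ and call its observed endpoints $x$ and $y$.

\begin{lemma}\label{lem:dens}
Let $1\le k\le N$.
\begin{enumerate}
\item For all $z'\in\R$ we have $c\le\int p(z,z')\,dz\le C$.
\item We have $p_k(x,z)\le C$ for all $z$, and $p_k(x,z)\ge c$ for $|z|\le2$.
\item The function $(\theta,z)\mapsto p_k(z,y)$ has a bounded continuous extension to $\cK\times\R$. It is positive for $z\ne0$, and also for $z=0$ if $k\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $v:=(z'-a)/b$, so that $|\xi|=|b||z-v|/(\sigma|z|^\gamma)$. If $|z-v|\ge|z|/2$, then $p\le C|z|^{-\gamma}\exp(-c|z|^{2-2\gamma})$. Otherwise $|z|/2<|v|<3|z|/2$, and $p\le C|v|^{-\gamma}\exp(-c(z-v)^2/|v|^{2\gamma})$. Both bounds have integral at most $C$. For the lower bound, integrate over $[1,2]$ if $|v|\le2$, and over $|z-v|\le|v|^\gamma/2$ otherwise.

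(2) The upper bound follows from $p(x,\cdot)\le C$ and (1) by induction. For the lower bound, restrict all intermediate states to $[1,2]$.

(3) Since $y\ne a$, we have $p(z,y)\to0$ as $z\to0$, uniformly on $\cK$. This settles $k=1$. The induction step follows from $p_{k+1}(z,y)=\E\,p_k(a+bz+\sigma|z|^\gamma\xi_1,y)$ by dominated convergence. The value at $z=0$ is $p_k(a,y)$, which is positive because $a\neq0$.
\end{proof}

\begin{lemma}\label{lem:smooth}
The log-likelihood $\ell$ is infinitely differentiable on $\Theta_0$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the class of smooth functions $u$ on $\Theta_0\times(\R\setminus\{0\})$ such that $u$ and each of its $\theta$-derivatives is bounded by a polynomial in $|z|$, locally uniformly in $\theta$. Every $\theta$-derivative of $p$ is $p$ times a polynomial in $\xi$, $z$, $|z|^{-\gamma}$ and $1/\sigma$. As $|\xi(z,y)|\ge c|z|^{-\gamma}$ for small $z$, we have $p(\cdot,y)\in\mathcal A$.

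It now suffices to show that $Pu(\theta,z):=\int p(z,z')u(\theta,z')\,dz'$ lies in $\mathcal A$ if $u$ does. Differentiation under the Gaussian integral gives smoothness for $z\ne0$, and polynomial bounds outside any neighborhood of $z=0$. To treat small $z$, let $\theta$ vary near a fixed point of $\Theta_0$. Take a smooth $\chi$ with compact support in $\R\setminus\{0\}$ that equals one near the values of $a$ in question. All derivatives of $\chi u$ are bounded, so $P(\chi u)=\E\,(\chi u)(\theta,a+bz+\sigma|z|^\gamma\xi_1)$ has bounded $\theta$-derivatives. In $P((1-\chi)u)$ we only integrate over $|\xi|\ge c|z|^{-\gamma}$, and the Gaussian factor absorbs every negative power of $|z|$.
\end{proof}

\subsection{The forward-reverse estimator}

Following \cite{MSS2,BMS}, we choose a positive function $\psi$, depending measurably on $\theta$, such that $q(z',z):=p(z,z')/\psi(z',z)$ is a probability density in $z$. In every gap of length $n\ge2$ we fix a meeting time $s\in\{1,\dots,n-1\}$. A forward trajectory is $X=(X_0,\dots,X_s)$ with $X_0=x$. A reverse trajectory $Y=(Y_s,\dots,Y_n)$ starts from $Y_n=y$ and draws $Y_{t-1}$ from $q(Y_t,\cdot)$. Its weight is $\cY:=\prod_{t=s+1}^n\psi(Y_t,Y_{t-1})$. From $M\ge2$ trajectories of each kind, all independent, we form
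\[
\hI(F):=\frac1{M^2}\sum_{j,k=1}^MK_\epsilon(Y^k_s-X^j_s)\,\cY^k\,F(X^j,Y^k),\qquad K_\epsilon(u):=\epsilon^{-1}K(u/\epsilon).
\]
The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass:fr}
\begin{enumerate}
\item For $\theta$ in any compact subset of $\Theta$ we have $c\le\psi\le C$.
\item The kernel $K$ is a bounded probability density that vanishes outside $[-1,1]$ and is bounded away from zero on some $[-u_0,u_0]$, $u_0>0$. The bandwidth is $\epsilon=1/M$.
\item At least one gap has $s\le n-2$. We fix one such gap and call it the \emph{long gap}.
\end{enumerate}
\end{assumption}

\begin{remark}
By Lemma~\ref{lem:dens}, condition (1) holds for $\psi(z')=\int p(z,z')\,dz$, the first choice recommended in \cite[Section~6.1]{BMS}. For $\gamma=1/2$ this function equals $|b|^{-1}(1+\exp(-2|b(z'-a)|/\sigma^2))$. The bandwidth in (2) is the one prescribed for dimension one in \cite[Section~3]{BMS}. With $s=\lfloor n/2\rfloor$, condition (3) holds as soon as two consecutive values are unobserved.
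\end{remark}

As in \cite{BMS}, a pair $(X,Y)$ is joined to the path
\[
(z_0,\dots,z_n):=(X_0,\dots,X_s,Y_{s+1},\dots,Y_n).
\]
We also put $z_s':=Y_s$, and call the pair \emph{matched} if $|z_s'-z_s|\le\epsilon$. Since $\psi(z',z)q(z',z)=p(z,z')$, we have $\E\hI(F)=\Pi_\epsilon(F)$, where the measure $\Pi_\epsilon$ has the density
\[
K_\epsilon(z_s'-z_s)\,p(z_s',z_{s+1})\prod_{t\ne s}p(z_t,z_{t+1}).
\]
Let $\Pi$ be the measure with density $\prod_tp(z_t,z_{t+1})$, under which we set $z_s':=z_s$. Then $\Pi(1)=p_n(x,y)$, and $\Pi/\Pi(1)$ is the law of the bridge. We measure the size of a path by
\[
H:=\bigl(1+|\xi(z_s',z_{s+1})|\bigr)\prod_{t\ne s}\bigl(1+|\xi(z_t,z_{t+1})|\bigr).
\]
For a matched pair, the recursion \eqref{eq:chain} and $\epsilon\le\epsilon^\gamma$ give
\begin{equation}\label{eq:env}
|z_t|\le CH,\qquad|z_{t+1}-a-bz_t|\le C(|z_t|+\epsilon)^\gamma H.
\end{equation}
Under $\Pi$ the same holds with $\epsilon=0$.

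\begin{lemma}\label{lem:mom}
For fixed $k\ge0$, $0<t<n$, measurable $\varphi\ge0$ and $F\in L^2(\Pi_\epsilon)$,
\begin{gather}
\Pi_\epsilon(H^k)\le C,\qquad\Pi_\epsilon\bigl(H^k\varphi(z_t)\bigr)\le C\int\varphi(z)\,dz,\label{eq:marg}\\
\operatorname{Var}\hI(F)\le C\,\Pi_\epsilon(F^2)/M.\label{eq:var}
\end{gather}
The bounds \eqref{eq:marg} also hold for $\Pi$.
\end{lemma}

\begin{proof}
Let $\widetilde p$ be the transition density for the parameter $(a,b,4\sigma)$. Then $(1+|\xi|)^kp\le C\widetilde p$, so it suffices to prove \eqref{eq:marg} for $k=0$. The density of $z_t$ is the product of two factors. One arises from the bounded function $p(x,\cdot)$ by integrating $p$ and $K_\epsilon$ over their earlier variable. The other arises from the bounded function $p(\cdot,y)$ by integrating them over their later variable. By Lemma~\ref{lem:dens}(1) each integration multiplies the supremum norm by at most $C$. The total mass is bounded in the same way.

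For \eqref{eq:var} put $\kappa:=K_\epsilon(Y_s-X_s)\cY$. Two summands of $\hI(F)$ are independent unless they share an index. Hence
\[
\operatorname{Var}\hI(F)\le\frac1M\E\bigl[\E(\kappa F\mid X)^2+\E(\kappa F\mid Y)^2\bigr]+\frac1{M^2}\E[\kappa^2F^2].
\]
By Lemma~\ref{lem:dens} and Assumption~\ref{ass:fr} we have $\E(\kappa\mid X)\le C$, $\E(\kappa\mid Y)\le C$ and $\kappa\le CM$. The Cauchy-Schwarz inequality now bounds each term by $C\E[\kappa F^2]/M$.
\end{proof}

\section{The exact and the forward-reverse EM algorithm}\label{sec:frem}

For a function $f(z,z')$ of one transition, the exact and the simulated E-step are
\[
\mu(f):=\sum_{\text{gaps}}\frac{\Pi\bigl(\sum_tf(z_t,z_{t+1})\bigr)}{\Pi(1)},\qquad
\hmu(f):=\sum_{\text{gaps}}\frac{\hI\bigl(\sum_tf(z_t,z_{t+1})\bigr)}{\hI(1)}.
\]
A gap of length one contributes $f(x,y)$ to both sums. Both $\mu$ and $\hmu$ are measures of mass $N$. We use the statistics
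\begin{equation}\label{eq:stats}
\begin{aligned}
Z&:=\hmu(w),&B&:=\hmu(zw),&D&:=\hmu(z^2w),\\
U&:=\hmu(ew),&V&:=\hmu(ezw),&S&:=\hmu(e^2w).
\end{aligned}
\end{equation}
A bar denotes the same quantity with $\mu$ in place of $\hmu$. Up to a finite constant, the expected complete data log-likelihood is
\[
Q(\theta',\theta)=-N\log\sigma'-\frac1{2\sigma'^2}\,\mu\bigl((z'-a'-b'z)^2w\bigr).
\]
Let $g(\theta)$ be the length of the vector $(\partial_b\ell,\partial_\sigma\ell)$.

\begin{lemma}\label{lem:exact}
On $\Theta$ we have $\bar Z=\infty$, whereas $\bar B,\bar D,\bar U,\bar V,\bar S$ are finite and continuous, and
\begin{equation}\label{eq:fisher}
\bar U=\sigma^2\partial_a\ell,\qquad\bar V=\sigma^2\partial_b\ell,\qquad\bar S-N\sigma^2=\sigma^3\partial_\sigma\ell.
\end{equation}
Consequently $Q(\theta',\theta)=-\infty$ whenever $a'\ne a$, and $Q(\cdot,\theta)$ is maximal at
\[
T\theta:=\Bigl(a,\ b+\bar V/\bar D,\ \sqrt{(\bar S-\bar V^2/\bar D)/N}\Bigr)\in\Theta_0.
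\]
We have $|T\theta-\theta|\le Cg$ and $\ell(T\theta)-\ell(\theta)\ge cg^2$. Moreover, $\theta$ and $T\theta$ are joined by a path in $\Theta_0$ on which $\ell\ge\ell(\theta)$.
\end{lemma}

\begin{proof}
In the long gap, the density $p_s(x,z)p_{n-s}(z,y)$ of $z_s$ is bounded below near zero by Lemma~\ref{lem:dens}. Hence $\bar Z=\infty$. The other five integrands are bounded by $CH^2(1+|z_t|^{-\gamma})$. By \eqref{eq:marg} they are bounded in $L^{1+\eta}(\Pi)$ for some $\eta>0$, and the set where some unobserved $|z_t|$ lies outside $[\delta,1/\delta]$ has mass at most $C\delta$. So the five integrals are locally uniform limits of integrals of continuous functions over compact sets, and are continuous. The same bounds allow us to integrate the $\theta$-derivatives of $\prod_tp(z_t,z_{t+1})$ along a parameter segment and to apply Fubini's theorem. This gives \eqref{eq:fisher}.

For $a'=a$ the function $Q$ equals $-N\log\sigma'-(\bar S-2(b'-b)\bar V+(b'-b)^2\bar D)/(2\sigma'^2)$. Here $\bar V^2<\bar S\bar D$, because the long gap gives $\mu$ an absolutely continuous part. This yields $T\theta$, and \eqref{eq:fisher} yields $|T\theta-\theta|\le Cg$. As a function of $(b',\sigma')$, $Q$ has a gradient of length $g$ at $(b,\sigma)$ and a bounded Hessian nearby. Hence $Q(T\theta,\theta)-Q(\theta,\theta)\ge cg^2$. Also, $Q$ does not decrease when we move first $b'$ and then $\sigma'$ to their optimal values. The last two assertions now follow from Jensen's inequality $\ell(\theta')-\ell(\theta)\ge Q(\theta',\theta)-Q(\theta,\theta)$.
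\end{proof}

So even if the value $-\infty$ is admitted, the exact EM algorithm never changes $a$. The simulated M-step maximizes $Q$ with $\hmu$ in place of $\mu$, which is a weighted least squares problem. With $Z':=Z-B^2/D$, its solution $\theta^+=(a+\Delta a,b^+,\sigma^+)$ is
\begin{equation}\label{eq:M}
\Delta a=\frac{U-BV/D}{Z'},\qquad b^+=b+\frac{V-B\,\Delta a}{D},\qquad N(\sigma^+)^2=S-\frac{V^2}D-Z'(\Delta a)^2.
\end{equation}
This requires $D$, $Z'$, the last expression and all the denominators $\hI(1)$ to be positive. Otherwise $\theta^+$ is undefined, and we regard it as lying outside every compact set.

\subsubsection*{The stable FREM algorithm}
Fix compact sets $\cK_0\subset\cK_1\subset\dots\subset\Theta$, a starting value $\theta_0\in\cK_0$ and deterministic sample sizes $M_m\ge2$. In iteration $m$ compute $\theta^+$ from $\theta_m$, using fresh samples with $M=M_m$. Let $j$ be the number of resets so far. If $\theta^+\in\cK_j$, put $\theta_{m+1}:=\theta^+$. Otherwise \emph{reset} the algorithm by putting $\theta_{m+1}:=\theta_0$. This is the algorithm of \cite[Section~4]{BMS}, with the compact sets indexed by the number of resets as in \cite{CGG,FM}. The sets may exhaust $\Theta$, or they may all be equal.

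\section{Simulation of singular functionals}\label{sec:sim}

We treat the transitions that start outside $[-2\epsilon,2\epsilon]$ and those that start inside separately. Unless stated otherwise, $M$ is larger than a constant.

\subsection{Transitions away from zero}

\begin{lemma}\label{lem:bias}
Let $\beta\in\{0,\gamma\}$ and $F=f(z_t,z_{t+1})$, where $|f|\le C(1+|z|+|\xi|)^2|z|^{-\beta}\one_{|z|>2\epsilon}$. Then
\[
|\Pi_\epsilon(F)-\Pi(F)|\le\begin{cases}C\epsilon\log M,&\beta=0,\\ C\epsilon^{1-\gamma},&\beta=\gamma.\end{cases}
\]
The first bound also holds for $F=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:env} we have $|F|\le CH^2|z_t|^{-\beta}\one_{|z_t|>2\epsilon}$. By \eqref{eq:marg}, the set $\{|z_s|\le2\epsilon\}$ therefore contributes at most $C\epsilon^{1-\beta}$ to either integral.

Now let $|z|>2\epsilon$ and $|v-z|\le\epsilon$. Then $|v|/|z|\in[1/2,3/2]$ and $|\xi(z,z')|\le\frac32|\xi(v,z')|+C$. Since $\partial_zp=p\,\bigl(\gamma(\xi^2-1)/z+b\xi/(\sigma|z|^\gamma)\bigr)$ and $(1+\xi^2)\phi(\xi)\le C\exp(-\xi^2/4)$, the mean value theorem gives
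\[
|p(v,z')-p(z,z')|\le C\epsilon(1+|z|^{-1})\,\widetilde p(z,z'),
\]
with $\widetilde p$ as in Lemma~\ref{lem:mom}. Let $\widetilde\Pi$ be the measure $\Pi$ built from $\widetilde p$. After integrating out $z_s'$, the set $\{|z_s|>2\epsilon\}$ contributes at most
\[
C\epsilon\,\widetilde\Pi\bigl((1+|z_s|^{-1})\one_{|z_s|>2\epsilon}|F|\bigr)
\]
to the difference. We have $(1+|z_s|^{-1})|z_t|^{-\beta}\le2(1+|z_s|^{-1-\beta}+|z_t|^{-1-\beta})$. So \eqref{eq:marg} bounds the last display by $C\epsilon(1+\int_{2\epsilon}^1z^{-1-\beta}dz)$. For $F=1$ the argument is the same without the factor involving $z_t$.
\end{proof}

Let $G_0$ be the event that $|\hI(1)-\Pi(1)|\le\Pi(1)/2$ in all gaps of length at least two. A subscript $\delta$ on a statistic in \eqref{eq:stats} means that $w$ is replaced by $w\one_{|z|>\delta}$.

\begin{lemma}\label{lem:outer}
We have $\PP(G_0^c)\le C/M$. Let $2\epsilon\le\delta\le\frac12\min(1,|x_{i_0}|,\dots,|x_{i_r}|)$. Then
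\begin{gather}
\E[(U_\delta-\bar U)^2;G_0]\le C\delta\Lambda(1/\delta),\qquad\E[Z_\delta;G_0]\le C\Lambda(1/\delta),\label{eq:U}\\
\E[(V_\delta-\bar V)^2+(D_\delta-\bar D)^2+(S_\delta-\bar S)^2;G_0]\le C\delta.\label{eq:VDS}
\end{gather}
For every integer $k\ge1$ there are $c_k,C_k>0$ with
\begin{equation}\label{eq:Zlow}
\PP\bigl(G_0\cap\{Z_\delta<c_k\Lambda(1/\delta)\}\bigr)\le C_k(M\delta)^{-k}.
\end{equation}
None of the constants depends on $\delta$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:mom} and~\ref{lem:bias} give $\E(\hI(1)-\Pi(1))^2\le C/M$, and hence the first assertion. Let $F$ be the integrand of $U$, $V$, $D$ or $S$ at one transition, and $F_\delta$ its truncation. On $G_0$,
\[
\bigl|\hI(F_\delta)/\hI(1)-\Pi(F)/\Pi(1)\bigr|\le C|\hI(F_\delta)-\Pi(F)|+C|\hI(1)-\Pi(1)|.
\]
Note that $\Lambda(1/\delta)$ is comparable to $\int_\delta^1z^{-2\gamma}dz$ and is at least $c\delta^{1-2\gamma}$. In the case of $U$, the variance of $\hI(F_\delta)$ is at most $C\Lambda(1/\delta)/M$, its bias is at most $C\epsilon^{1-\gamma}$, and $|\Pi(F-F_\delta)|\le C\delta^{1-\gamma}$. In the other cases the three bounds are $C/M$, $C\epsilon\log M$ and $C\delta$. This proves \eqref{eq:VDS} and the first part of \eqref{eq:U}. The second part follows from \eqref{eq:marg}.

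For \eqref{eq:Zlow} take $F:=|z_s|^{-2\gamma}\one_{\delta<|z_s|\le1}$ in the long gap. Then $Z_\delta\ge c\hI(F)$ on $G_0$. We have $\Pi_\epsilon(F)\ge c\Lambda(1/\delta)$ by Lemma~\ref{lem:dens}, and $\Pi_\epsilon(F^2)\le C\delta^{1-4\gamma}$. Choose $k$ disjoint blocks of $\lfloor M/k\rfloor$ indices. For each block, average the summands of $\hI(F)$ that have both indices in the block. These $k$ averages are independent, have mean $\Pi_\epsilon(F)$, and satisfy \eqref{eq:var} with a constant depending on $k$. By Chebyshev's inequality, each is below half its mean with probability at most $C/(M\delta)$. As $F\ge0$, $\hI(F)$ is at least $(2k)^{-2}$ times the largest of them.
\end{proof}

\subsection{Transitions close to zero}

An \emph{inner term} consists of a matched pair in some gap and a time $t$ with $|z_t|\le2\epsilon$. A subscript $*$ denotes the contribution of the inner terms, so that $Z=Z_{2\epsilon}+Z_*$ and similarly for the other statistics. For $u\ge1$ put
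\[
R(u):=\sum_{\text{inner terms}}H^2\min\bigl\{1,(M|z_t|)^{-2\gamma}/u\bigr\}.
\]

\begin{lemma}\label{lem:inner}
\begin{enumerate}
\item We have $\E R(u)^2\le Cu^{-\alpha}$. If $\gamma>1/2$, then also $\E R(u)\le Cu^{-\alpha}$.
\item On $G_0\cap\{R(u)<1\}$ we have $Z_*\le CuM^{2\gamma-1}$.
\item On $G_0\cap\{R(M)<1\}$ we have $D_*+|V_*|+S_*\le CR(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\varphi(z):=\one_{|z|\le2\epsilon}\min\{1,(M|z|)^{-2\gamma}/u\}$. Since $\cY\ge c$, the part of $R(u)$ that belongs to one gap and one time is at most $CM\hI(H^2\varphi(z_t))$, where $\hI$ is formed with the kernel $\frac12\one_{[-1,1]}$. Lemma~\ref{lem:mom} applies to this kernel. With the Cauchy-Schwarz inequality it gives
\[
\E R(u)\le CM\int\varphi,\qquad\E R(u)^2\le C\Bigl(M\int\varphi\Bigr)^2+CM\int\varphi^2\le CM\int\varphi^2.
\]
Finally, $M\int\varphi^k=2\int_0^2\min\{1,v^{-2\gamma}/u\}^k\,dv\le Cu^{-\alpha}$ whenever $2\gamma k>1$.

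(2) On $G_0$ each inner term has $\hmu$-mass at most $C/M$. If $R(u)<1$, then no minimum in $R(u)$ equals one, so that $\sum H^2(M|z_t|)^{-2\gamma}=uR(u)$. The bound follows.

(3) By \eqref{eq:env}, an inner term has $(z^2+e^2)w\le CH^2(M|z_t|)^{-2\gamma}$. Use the last identity with $u=M$, and $V_*^2\le D_*S_*$.
\end{proof}

The event $\{R(M)\ge1\}$ has probability at most $CM^{-\alpha}$. The next lemma shows that the M-step does fail with a probability of this order.

\begin{lemma}\label{lem:blow}
For all $M\ge2$ and $\theta\in\cK$ we have $\PP(\theta^+\notin\cK)\ge cM^{-\alpha}$.
\end{lemma}

\begin{proof}
We work in the long gap. With probability at least $c^M$, all $X_s^j$ lie in $[1,2]$ and all $Y_s^k$ lie in $[4,5]$. Then $\hI(1)=0$. So we may assume that $M$ is large.

Say that a reverse trajectory has type $\pm$ if $Y_s\in[u_0\epsilon/4,u_0\epsilon/2]$ and $\pm\xi(Y_s,Y_{s+1})\in[1,2]$. Since $\cY\le C$, each type has probability at least
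\[
c\int_{u_0\epsilon/4}^{u_0\epsilon/2}\int_1^2\phi(v)\,p_{n-s-1}(a+bz\pm\sigma z^\gamma v,y)\,dv\,dz\ge c\epsilon.
\]
Here we used Lemma~\ref{lem:dens}(3), $n-s-1\ge1$ and $a\ne0$. With probability at least $c$, both types therefore occur among the $M$ reverse trajectories. Their values $y_\pm$ at time $s+1$ satisfy
\[
y_+-y_-\ge2\sigma(u_0\epsilon/4)^\gamma-|b|\epsilon\ge c\epsilon^\gamma.
\]

Let $L\ge1$. The following constants do not depend on $L$. By Lemma~\ref{lem:dens}(2), with probability at least $c(LM)^{-\alpha}$ there is a $j$ with $|X_s^j|\le\epsilon(LM)^{-\alpha}$. Condition on the smallest such $j$ and on all reverse trajectories. The other $X_s^i$ then still have densities bounded by $C$, and the summands with index $j$ contribute at most $C$ to $\hI(1)$. By Markov's inequality, $\hI(1)\le C$ with conditional probability at least $1/2$.

When all this happens, $\hmu$ gives mass at least $c/M$ to both $(X_s^j,y_+)$ and $(X_s^j,y_-)$. These transitions have the same starting point, so no regression line fits both. For all $a',b'$,
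\[
\hmu\bigl((z'-a'-b'z)^2w\bigr)\ge\frac cM\,|X_s^j|^{-2\gamma}\,\frac{(y_+-y_-)^2}2\ge cL.
\]
Hence $\theta^+$ is undefined or $N(\sigma^+)^2\ge cL$. For a large fixed $L$ this implies $\theta^+\notin\cK$.
\end{proof}

\section{Almost sure convergence of the FREM algorithm}\label{sec:conv}

\subsection{One iteration}

We begin with a deterministic comparison of $\theta^+$ with $T\theta$. Let $\Delta\ell:=\ell(\theta^+)-\ell(\theta)$ and $\nu:=(U-\bar U)/Z$. For a number $h\in(0,1]$ we define the gain $A$ and the error $\cE$ by
\begin{align*}
A&:=g^2+\bar U^2/Z,\\
\cE&:=(h^{-1}+B^2)\nu^2+(Z\nu^2)^2+(V-\bar V)^2+(D-\bar D)^2+(S-\bar S)^2.
\end{align*}

\begin{lemma}\label{lem:det}
For every sufficiently small $\zeta>0$ there is an $\eta\in(0,1)$, independent of $h$, with the following property. If $\cE\le\eta$ and $Z\ge1/\eta$, then $\theta^+$ is defined, $|\theta^+-T\theta|<\zeta$, and
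\begin{align}
\Delta\ell&\ge cA-C\cE-C|\bar U|\sqrt{h\cE},\label{eq:asc}\\
|\Delta a|&\le C\sqrt{(A+\cE)/Z}+2\sqrt{h\cE}.\label{eq:da}
\end{align}
\end{lemma}

\begin{proof}
We write $o(1)$ for quantities that tend to zero with $\eta$, uniformly on $\cK$. Since $|z|w=w^{1-\alpha}$, H\"older's inequality gives
\begin{equation}\label{eq:B}
|B|\le N^\alpha Z^{1-\alpha}.
\end{equation}
As $\alpha>1/2$, we get $(1+B^2)/Z=o(1)$. For small $\eta$ we thus have $D\ge c$ and $Z/2\le Z'\le Z$. By \eqref{eq:M},
\[
\Delta a=\Delta_0+\frac Z{Z'}\,\nu,\qquad\Delta_0:=\frac{\bar U}{Z'}-\frac{BV}{DZ'}.
\]
By \eqref{eq:fisher} we have $|V|\le C\sqrt{A+\cE}$, and so $|BV/(DZ')|\le o(1)\sqrt{(A+\cE)/Z}$. Since $\bar U$ and $A$ are bounded, it follows that
\begin{gather}
\sqrt Z\,|\Delta_0|\le C\sqrt{A+\cE},\qquad\sqrt Z\,|\Delta_0|=o(1),\label{eq:D0}\\
\bar U\Delta a\ge\bar U^2/Z-o(1)(A+\cE)-2|\bar U\nu|.\label{eq:gain}
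\end{gather}
With $|\nu|\le\sqrt{h\cE}$, the first bound gives \eqref{eq:da}. From \eqref{eq:D0} and the definition of $\cE$ we also obtain
\[
(1+|B|)|\Delta a|+Z(\Delta a)^2\le o(1)\sqrt A+C\sqrt\cE.
\]
Comparing \eqref{eq:M} with the definition of $T$, we see that $\theta^+$ is defined and that
\[
d:=|\theta^+-T\theta|\le o(1)\sqrt A+C\sqrt\cE=o(1).
\]
By Lemma~\ref{lem:smooth}, the Hessian of $\ell$ is bounded in a neighborhood of the segments from $\theta$ to $T\theta$. Hence $\nabla\ell(T\theta)$ differs from $(\partial_a\ell(\theta),0,0)$ by at most $Cg$. Taylor's formula at $T\theta$ and Lemma~\ref{lem:exact} give
\[
\Delta\ell\ge cg^2+\sigma^{-2}\bar U\Delta a-Cgd-Cd^2\ge\tfrac c2g^2+\sigma^{-2}\bar U\Delta a-Cd^2.
\]
Inserting \eqref{eq:gain} and the bound on $d$ proves \eqref{eq:asc}.
\end{proof}

\begin{lemma}\label{lem:step}
Put $h:=1/\Lambda(M)$, $\rho:=M^{-\alpha}$ and $\Phi:=g^2+h(\partial_a\ell)^2$. Fix a small $\zeta>0$. For all large $M$ and all $\theta\in\cK$ there is an event $G$ on which $\theta^+$ is defined and $|\theta^+-T\theta|<\zeta$, such that
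\begin{align*}
\PP(G^c)&\le C\rho,&\E[\Delta\ell;G]&\ge c\Phi-C\rho,\\
\E[(\Delta\ell)^-;G]&\le C(h+\rho),&\E[|\Delta a|;G]&\le C\sqrt{h(\Phi+\rho)}.
\end{align*}
\end{lemma}

\begin{proof}
It suffices to find an event $G$, on which $\cE\le\eta$ and $Z\ge1/\eta$, such that
\begin{equation}\label{eq:good}
\PP(G^c)+\E[\cE;G]\le C\rho,\qquad ch\le\E[1/Z;G]\le Ch.
\end{equation}
Indeed, we then have $c\Phi\le\E[A;G]\le C\Phi$ for large $M$. The assertions follow from Lemma~\ref{lem:det} by the Cauchy-Schwarz inequality, if we use $|\bar U|\sqrt{h\rho}\le vh\bar U^2+\rho/v$ with a small constant $v$.

Write $\Lambda=\Lambda(M)$ and $\delta_1:=M^{\alpha/2-1}$, and let
\[
G_1:=G_0\cap\{R(M)<1\}\cap\{Z\ge c_2\Lambda(1/\delta_1)\}.
\]
By Lemma~\ref{lem:outer} with $k=2$ and Lemma~\ref{lem:inner}, $\PP(G_1^c)\le C\rho$. On $G_1$ we have
\begin{equation}\label{eq:ZG}
Z\ge c\Lambda M^{-(1-\alpha)/2},
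\end{equation}
and the right-hand side tends to infinity. We claim that
\begin{equation}\label{eq:claim}
\E[\min(\cE,1);G_1]\le C\rho.
\end{equation}
The terms in $V$, $D$ and $S$ are covered by \eqref{eq:VDS} with $\delta=2\epsilon$ and by Lemma~\ref{lem:inner}. For the other terms write $\nu=\nu_o+\nu_*$, where $\nu_o:=(U_{2\epsilon}-\bar U)/Z$ and $\nu_*:=U_*/Z$. By \eqref{eq:U} and \eqref{eq:ZG},
\[
\E[\Lambda\nu_o^2;G_1]\le CM^{-1}M^{1-\alpha}=C\rho,\qquad\E[Z\nu_o^2;G_1]\le CM^{-1}M^{(1-\alpha)/2}\le C\rho.
\]
The Cauchy-Schwarz inequality gives $Z\nu_*^2\le S_*\le CR(M)$ on $G_1$. Therefore
\[
\min\{(Z\nu^2)^2,1\}\le CZ\nu_o^2+CR(M)^2,
\]
whose expectation on $G_1$ is at most $C\rho$.

Next, $\nu_*$ is a sum over the inner terms of the residual $e$, which satisfies $|e|\le C\epsilon^\gamma H$, times the share of that term in $Z$. This share is at most one, and $(M|z_t|)^{-2\gamma}\ge1/4$. So $|\nu_*|\le C\epsilon^\gamma R(1)$, and for $\gamma>1/2$ we get $\E[\Lambda\nu_*^2;G_1]\le C/M$. For $\gamma=1/2$ the share is also at most $C/(M|z_t|\log M)$, by \eqref{eq:ZG}. So $|\nu_*|\le C\epsilon^{1/2}R(\log M)$, and Lemma~\ref{lem:inner}(1) again gives $\E[\Lambda\nu_*^2;G_1]\le C/M$.

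There remains $B^2\nu^2$, for which we use \eqref{eq:B}. If $\gamma=1/2$, then $B^2\nu^2\le C\Lambda\nu^2$. If $\gamma>1/2$, then $B^2\nu^2\le CZ\nu^2\le CZ\nu_o^2+CR(M)$, and $\E R(M)\le C\rho$. This proves \eqref{eq:claim}. The event $G:=G_1\cap\{\cE\le\eta\}$ therefore satisfies the first part of \eqref{eq:good}.

For $\gamma=1/2$, the upper bound on $\E[1/Z;G]$ follows from \eqref{eq:ZG}. For $\gamma>1/2$ we have $\Lambda(M/u)\ge\Lambda/u$ for $u\ge1$. Thus \eqref{eq:Zlow} with $\delta=u/M$ gives
\[
\PP(G_1\cap\{Z<c_2\Lambda/u\})\le Cu^{-2}
\]
for $2\le u\le M\delta_1$, while for larger $u$ the event is empty. Integration over $u$ gives the upper bound. For the lower bound, apply Markov's inequality to $Z_{2\epsilon}$, and Lemma~\ref{lem:inner}(1) and (2) with a large constant $u$ to $Z_*$. This shows that $\PP(G\cap\{Z\le C\Lambda\})\ge1/2$ for a suitable $C$.
\end{proof}

\subsection{Admissible sample sizes}

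Let $\Gamma$ be the set of stationary points of $\ell$ in $\bigcup_j\cK_j$. We need a local form of the usual assumption of compact level sets.

\begin{assumption}\label{ass:level}
For some $d_0>0$, the connected component $O$ of $\{\theta\in\Theta_0:\ell(\theta)>\ell(\theta_0)-2d_0\}$ that contains $\theta_0$ is a subset of $\cK_0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:fr} and~\ref{ass:level} hold. Put $\rho_m:=M_m^{-1/(2\gamma)}$ and $h_m:=1/\Lambda(M_m)$. Then the stable FREM sequence $\theta_m=(a_m,b_m,\sigma_m)$ behaves as follows.
\begin{enumerate}
\item If $\sum\rho_m=\infty$, then almost surely there are infinitely many resets.
\item If $\sum\rho_m<\infty$, then almost surely there are finitely many resets, $\ell(\theta_m)$ converges, and $\partial_b\ell(\theta_m)$ and $\partial_\sigma\ell(\theta_m)$ tend to zero.
\item If $\sum\rho_m<\infty$ and $\sum h_m=\infty$, then almost surely $(\theta_m)$ has a limit point in $\Gamma$, and $\lim\ell(\theta_m)\in\ell(\Gamma)$. If in addition the Hessian of $\ell$ with respect to $(b,\sigma)$ is invertible on $\Gamma$, then $\operatorname{dist}(\theta_m,\Gamma)\to0$ almost surely.
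\item If $\Sigma:=\sum(\rho_m+h_m)<\infty$, then $\sum|a_{m+1}-a_m|<\infty$ almost surely. For every $\delta\in(0,1]$, the event
\[
\{\theta_m\in O\text{ and }|a_m-a_0|\le\delta\text{ for all large }m\}
\]
has positive probability. This probability is at least $1-C\sqrt\Sigma/\delta$, where $C$ depends neither on $\delta$ nor on $(M_m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal F_m$ be generated by the simulations before iteration $m$.

(1) Fix $j$. As long as at most $j$ resets have occurred, $\theta_m\in\cK_j$, and by Lemma~\ref{lem:blow} a reset in iteration $m$ has conditional probability at least $c\rho_m$. By the conditional Borel-Cantelli lemma, the event that there are at most $j$ resets in total is null.

(2) We first describe a stopping argument. Fix $\cK$ and a small $\zeta$. On $\{\theta_k\in\cK\}$ let $G_k$, $\Phi_k$, $\Delta\ell_k$ and $\Delta a_k$ be the objects of Lemma~\ref{lem:step} in iteration $k$. Let $m$ be such that $\sum_{k\ge m}\rho_k$ is below a small constant. Then the lemma applies for all $k\ge m$. We condition on $\mathcal F_m$ and suppose that $\theta_m\in\cK$.

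Let $\tau$ be the first $k>m$ such that $G_{k-1}$ fails, or iteration $k-1$ ends in a reset, or $\theta_k\notin\cK$. Put
\[
L_i:=\sum_{m\le k<\min(i,\tau)}\one_{G_k}\Delta\ell_k.
\]
This sum telescopes to $\ell(\theta')-\ell(\theta_m)$, where $\theta'$ lies in $\cK$ or within distance $\zeta$ of $T\cK$. So $L_i$ is bounded. By Lemma~\ref{lem:step},
\[
L_i+\sum_{m\le k<\min(i,\tau)}(C\rho_k-c\Phi_k)
\]
is a submartingale, and it is bounded above. Hence $L_i$ converges almost surely, and
\begin{equation}\label{eq:run}
\E L_i\ge-C\sum_{k\ge m}\rho_k,\qquad\E\sum_{m\le k<\tau}\Phi_k\le C.
\end{equation}

We apply this first to $\cC:=\{\theta\in O:\ell(\theta)\ge\ell(\theta_0)-d_0\}$, with $\theta_m=\theta_0$. The set $\cC$ is compact, because $\ell=\ell(\theta_0)-2d_0$ on the boundary of $O$. By Lemma~\ref{lem:exact}, $T\cC\subset\cC$. Choose $\zeta<\operatorname{dist}(\cC,O^c)$. On $G_k$ the update then lies in $O\subset\cK_0$ and causes no reset. So if $\tau<\infty$ and $G_{\tau-1}$ holds, then $L_\tau<-d_0$. Let $\pi$ be the probability of this event, and let $d_1:=\sup_O\ell-\ell(\theta_0)$. By \eqref{eq:run},
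\[
-C\sum_{k\ge m}\rho_k\le-\pi d_0+(1-\pi)d_1.
\]
It follows that $\PP(\tau<\infty)\le d_1/(d_0+d_1)+C\sum_{k\ge m}\rho_k$.

Let $E$ be the event that there are finitely many resets. We have shown that $\PP(E\mid\mathcal F_m)\ge c$ on $\{\theta_m=\theta_0\}$ for all large $m$. On $E^c$ this happens infinitely often, whereas $\PP(E\mid\mathcal F_m)\to0$ almost surely on $E^c$ by L\'evy's zero-one law. Hence $\PP(E)=1$.

Next take $\cK=\cK_j$. By the Borel-Cantelli lemma, only finitely many of the events $\{\theta_k\in\cK_j\}\cap G_k^c$ occur. On the event that there are at most $j$ resets we therefore have $\tau=\infty$ for some $m$, almost surely. Since $j$ and $\zeta$ are arbitrary, we conclude that almost surely $\ell(\theta_m)$ converges and
\begin{equation}\label{eq:sum}
\sum_m\bigl(g(\theta_m)^2+h_m\,\partial_a\ell(\theta_m)^2\bigr)<\infty,\qquad|\theta_{m+1}-T\theta_m|\to0.
\end{equation}

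(3) The sequence stays in some $\cK_j$. By \eqref{eq:sum} and $\sum h_m=\infty$, we have $\nabla\ell(\theta_m)\to0$ along a subsequence. So the set $\Omega$ of limit points meets $\Gamma$, and $\lim\ell(\theta_m)\in\ell(\Gamma)$. By \eqref{eq:sum} and Lemma~\ref{lem:exact}, $|\theta_{m+1}-\theta_m|\to0$. Hence $\Omega$ is connected. On $\Omega$ the function $g$ vanishes and $\ell$ is constant.

Assume now the condition on the Hessian, and let $\theta^*\in\Omega\cap\Gamma$. By the implicit function theorem, the set $\{g=0\}$ is near $\theta^*$ a smooth curve parametrized by $a$. The derivative of $\ell$ along this curve is $\partial_a\ell$. A point of $\Omega$ near $\theta^*$ with $\partial_a\ell\ne0$ would thus be isolated in $\Omega$, which contradicts connectedness. So $\Omega\cap\Gamma$ is open and closed in $\Omega$, and $\Omega\subset\Gamma$.

(4) Let $\Sigma_m:=\sum_{k\ge m}(\rho_k+h_k)$. In the stopping argument, Lemma~\ref{lem:step}, the Cauchy-Schwarz inequality and \eqref{eq:run} give
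\begin{equation}\label{eq:travel}
\E\sum_{m\le k<\tau}\one_{G_k}|\Delta a_k|\le C\sqrt{\Sigma_m}.
\end{equation}
With $\cK=\cK_j$ this proves $\sum|a_{m+1}-a_m|<\infty$.

Now take $\cK=\cC$ and $\theta_m=\theta_0$. If $\tau<\infty$, then $G_{\tau-1}$ fails or $\sum_{m\le k<\tau}\one_{G_k}(\Delta\ell_k)^->d_0$. So Lemma~\ref{lem:step} gives $\PP(\tau<\infty)\le C\Sigma_m$. Together with \eqref{eq:travel} this shows that, on $\{\theta_m=\theta_0\}$,
\[
\PP\bigl(\theta_k\in\cC\text{ and }|a_k-a_0|\le\delta\text{ for all }k\ge m\mid\mathcal F_m\bigr)\ge1-C\sqrt{\Sigma_m}/\delta.
\]
We derived this for $\Sigma_m$ below a constant, and otherwise it is trivial for large $C$. The case $m=0$ is the stated bound. For large $m$ the right-hand side is positive, and $\PP(\theta_m=\theta_0)>0$ by Lemma~\ref{lem:blow}.
\end{proof}

\begin{corollary}\label{cor:iff}
In the setting of Theorem~\ref{thm:main}, suppose that the Hessian of $\ell$ with respect to $(b,\sigma)$ is invertible on $\Gamma$, and that no point of $\Gamma\cap\overline O$ has first coordinate $a_0$. Then $\operatorname{dist}(\theta_m,\Gamma)\to0$ almost surely if and only if \eqref{eq:window} holds. Sample sizes with this property exist if and only if
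\[
2\gamma<\frac{1+\sqrt5}2.
\]
\end{corollary}

\begin{proof}
Sufficiency is part (3) of the theorem. If $\sum\rho_m=\infty$, the sequence returns infinitely often to $\theta_0$, which is not stationary. If both series converge, choose $\delta$ such that $\nabla\ell$ has no zero on the compact set $\overline O\cap\{|a-a_0|\le\delta\}$, and apply part (4).

For $\gamma=1/2$, the choice $M_m\sim m^2$ satisfies \eqref{eq:window}. Let $\gamma>1/2$. If $2\gamma(2\gamma-1)\ge1$, then $h_m\le\rho_m$, and \eqref{eq:window} is impossible. Otherwise take $M_m\sim m^\beta$ with $2\gamma<\beta\le1/(2\gamma-1)$.
\end{proof}

\begin{remark}
Let $\widehat\theta\in\Theta$ be a local maximum of $\ell$ with negative definite Hessian, and let all $\cK_j$ be the same small closed ball around $\widehat\theta$. Then the hypotheses of the corollary hold for every $\theta_0$ close enough to $\widehat\theta$ with $a_0\ne\widehat a$, and \eqref{eq:window} is equivalent to $\theta_m\to\widehat\theta$ almost surely. The sample sizes $M_m=2000\cdot4^m$, which are used in \cite{BMS} for an Ornstein-Uhlenbeck chain, satisfy \eqref{eq:window} for $\gamma=1/2$, because the harmonic series diverges. They violate it for every $\gamma>1/2$.
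\end{remark}

\section{Applications to two variants of the algorithm}\label{sec:var}

The proof of parts (2)--(4) of Theorem~\ref{thm:main} uses the simulation only through the conclusion of Lemma~\ref{lem:step}. The one exception is its last sentence, which needs resets to have positive probability. To treat another E-step we therefore verify \eqref{eq:good} with suitable $h$ and $\rho$.

\subsection{Exact bridge sampling}

Suppose that in each gap we average over $M$ independent exact bridges. This is the Monte Carlo EM algorithm of \cite{WT}. The lower restriction on the sample sizes now becomes weaker for $\gamma>1/2$, but the upper restriction is unchanged.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:level} hold and fix $\beta\in(0,1)$. Under exact bridge sampling, parts (2)--(4) of Theorem~\ref{thm:main} hold with $\rho_m:=M_m^{-\beta}$ and $h_m:=1/\Lambda(M_m)$.
\end{theorem}

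\begin{proof}
Define $\hI(F)$ as $\Pi(1)$ times the sample mean of $F$, and keep the notation $\epsilon=1/M$. Then $\E\hI(F)=\Pi(F)$, and \eqref{eq:var} holds with $\Pi$ in place of $\Pi_\epsilon$. Hence Lemmas~\ref{lem:outer} and~\ref{lem:inner} hold, with bridges in place of matched pairs. Since \eqref{eq:env} now holds with $\epsilon=0$, we have the better bound
\[
D_*+|V_*|+S_*\le CR(1)/M.
\]
Choose an integer $k\ge2/(1-\beta)$. In the proof of Lemma~\ref{lem:step} take $\delta_1:=M^{1/k-1}$ and $G_1:=\{Z\ge c_k\Lambda(1/\delta_1)\}$. By \eqref{eq:Zlow} we have $\PP(G_1^c)\le C/M$, and $Z\ge c\Lambda M^{-(2\gamma-1)/k}$ on $G_1$. Hence
\[
\E[(\Lambda+Z)\nu_o^2;G_1]\le CM^{-1+2/k}\le CM^{-\beta}.
\]
The other estimates in that proof hold with $R(1)/M$ in place of $R(M)$ and $c_k$ in place of $c_2$. This gives \eqref{eq:good}. Finally, for every $L$, with positive probability a bridge in the long gap has $z_s\in[1,2]$ and $z_{s+1}>L$. For large $L$ this forces $\theta^+$ out of any given compact set, so resets have positive probability.
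\end{proof}

In the setting of Corollary~\ref{cor:iff}, with $1/2<\gamma<1$ and $M_m\sim m^u$, $u>1$, the Monte Carlo EM algorithm thus converges if and only if $u\le1/(2\gamma-1)$. So the stalling of $a_m$ is not caused by the forward-reverse estimator, whereas the golden ratio is.

\subsection{A trimmed E-step}

Both obstructions in Theorem~\ref{thm:main} come from the simulated points closest to zero, and both disappear when these points are discarded. The \emph{trimmed FREM algorithm} uses \eqref{eq:M} with the statistics $Z_\delta,\dots,S_\delta$, where in iteration $m$
\[
\delta=\delta_m:=\frac1{(m+2)\log^2(m+2)}.
\]

\begin{theorem}\label{thm:trim}
Let Assumptions~\ref{ass:fr} and~\ref{ass:level} hold, and let $M_m\ge m^{1+\beta}$ for some $\beta>0$. For every $\gamma\in[1/2,1)$, the stable trimmed FREM sequence satisfies the conclusions of parts (2) and (3) of Theorem~\ref{thm:main}.
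\end{theorem}

\begin{proof}
The trimmed statistics satisfy \eqref{eq:B}, so Lemma~\ref{lem:det} applies to them. Put $\rho:=\delta$ and $h:=1/\Lambda(1/\delta)$. For large $m$ we have $M\delta\ge\delta^{-\beta/2}\ge2$. Take $k\ge2/\beta$ and $G_1:=G_0\cap\{Z_\delta\ge c_k/h\}$. Lemma~\ref{lem:outer} gives
\[
\PP(G_1^c)\le C\delta,\qquad\E[(h^{-1}+Z_\delta)\nu^2;G_1]\le C\delta.
\]
With $B_\delta^2\le CZ_\delta$ and \eqref{eq:VDS} this yields \eqref{eq:claim}. Let $G:=G_1\cap\{\cE\le\eta\}$. On $G$ we have $1/Z_\delta\le Ch$, and $\PP(G\cap\{Z_\delta\le C/h\})\ge1/2$ by \eqref{eq:U}. Hence \eqref{eq:good} holds. It remains to note that $\sum\delta_m<\infty$, and that $\sum1/\Lambda(1/\delta_m)=\infty$ because $2\gamma-1<1$.
\end{proof}

\subsection{A closing note on the scope of the results}

When the sample sizes grow too fast, we have proved failure with positive probability, and with probability close to one if $\Sigma$ is small. We have not shown that failure is almost sure. The case $\gamma\ge1$ is not covered, since there the complete data score is not integrable either.

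Assumption~\ref{ass:fr}(1) excludes the Gaussian reverse chain written down for $\gamma<1/2$ in \cite[Section~7.3]{BMS}. Its weights have no moment of order larger than one, because $-\log q(y,z)$ grows like $z^2$, whereas $-\log p(z,y)$ grows only like $|z|^{2-2\gamma}$.

Finally, our constants depend on the density of the bridges at zero. If the data lie many standard deviations away from zero, this density is very small, and the effects described here set in only at very large sample sizes.

\begin{thebibliography}{99}

\bibitem{BMS} C.~Bayer, H.~Mai and J.~Schoenmakers. Forward-reverse EM algorithm for Markov chains: convergence and numerical analysis. arXiv:1501.07091, 2015.

\bibitem{BS} C.~Bayer and J.~Schoenmakers. Simulation of forward-reverse stochastic representations for conditional diffusions. \emph{Ann. Appl. Probab.} 24:1994--2032, 2014.

\bibitem{CL} K.~S. Chan and J.~Ledolter. Monte Carlo EM estimation for time series models involving counts. \emph{J. Amer. Statist. Assoc.} 90:242--252, 1995.

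\bibitem{CGG} H.-F. Chen, L.~Guo and A.-J. Gao. Convergence and robustness of the Robbins-Monro algorithm truncated at randomly varying bounds. \emph{Stochastic Process. Appl.} 27:217--231, 1988.

\bibitem{DLM} B.~Delyon, M.~Lavielle and E.~Moulines. Convergence of a stochastic approximation version of the EM algorithm. \emph{Ann. Statist.} 27:94--128, 1999.

\bibitem{DLR} A.~P. Dempster, N.~M. Laird and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. Ser. B} 39:1--38, 1977.

\bibitem{DFMW} A.~Dieuleveut, G.~Fort, E.~Moulines and H.-T. Wai. Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147, 2023.

\bibitem{FM} G.~Fort and E.~Moulines. Convergence of the Monte Carlo expectation maximization for curved exponential families. \emph{Ann. Statist.} 31:1220--1259, 2003.

\bibitem{GN} P.~Grohs and D.~Nobile. Is variational Monte Carlo robust? Sharp moment thresholds and heavy-tailed stochastic optimization. arXiv:2606.26009, 2026.

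\bibitem{GKDG} S.~Gruffaz, K.~Kim, A.~Oliviero Durmus and J.~R. Gardner. Stochastic approximation with biased MCMC for expectation maximization. arXiv:2402.17870, 2024.

\bibitem{Lange} K.~Lange. A gradient algorithm locally equivalent to the EM algorithm. \emph{J. Roy. Statist. Soc. Ser. B} 57:425--437, 1995.

\bibitem{MSS1} G.~N. Milstein, J.~Schoenmakers and V.~Spokoiny. Transition density estimation for stochastic differential equations via forward-reverse representations. \emph{Bernoulli} 10:281--312, 2004.

\bibitem{MSS2} G.~N. Milstein, J.~Schoenmakers and V.~Spokoiny. Forward and reverse representations for Markov chains. \emph{Stochastic Process. Appl.} 117:1052--1075, 2007.

\bibitem{Neath} R.~C. Neath. On convergence properties of the Monte Carlo EM algorithm. \emph{Inst. Math. Stat. Collect.} 10:43--62, 2013.

\bibitem{RoSi} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

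\bibitem{RS} G.~O. Roberts and O.~Stramer. On inference for partially observed nonlinear diffusion models using the Metropolis-Hastings algorithm. \emph{Biometrika} 88:603--621, 2001.

\bibitem{WT} G.~C.~G. Wei and M.~A. Tanner. A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. \emph{J. Amer. Statist. Assoc.} 85:699--704, 1990.

\end{thebibliography}

\end{document}
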